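# Optimal Dimension Reduction for Gaussian Kernel Densities under Insertions

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic kernel density estimation, $n$ points arrive one at a time, and we track the density of each point, that is, its degree in the similarity graph. We determine, for the Gaussian kernel, how far the dimension of such an input can be reduced. For $\ln^{-10}n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant, $\Theta(\varepsilon^{-2}\log^3 n)$ dimensions are necessary and sufficient in the worst case to preserve all densities at all times within a factor $\mathrm e^{\pm\varepsilon}$. The lower bound holds for arbitrary nonlinear embeddings that know the whole sequence in advance.

We also give tight bounds for two relaxations. Suppose that the points lie in a ball of radius $\sqrt{\ln n}$, and that each query may have its own image and scaling factor, chosen offline. Then $\Theta(\varepsilon^{-2}\log^2 n)$ is the optimal dimension for preserving the kernel values of every query in the ball, at all times, up to relative $\ell_1$ error $\varepsilon$. If instead only the final densities matter, the optimal dimension is $\Theta(\varepsilon^{-1}\log^2 n)$. In $O(\log n)$ dimensions, an error by a factor $n^{\Omega(1)}$ can be unavoidable.

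## 1 Introduction

Given a sequence $X=(\mathbf x_1,\dots,\mathbf x_n)$ of points in $\mathbb R^d$ and the Gaussian kernel $k(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|^2)$, the density of a query $\mathbf q$ after $t$ insertions is
$$\mu_{\mathbf q}(t)\triangleq\sum_{j\le t}k(\mathbf q,\mathbf x_j).$$
When the queries are the data points, these numbers are the degrees of the fully connected similarity graph, with self-loops counted. Laenen, Macgregor and Sun (2025) maintain $(1\pm\varepsilon)$-estimates of the densities under insertions, and use them to maintain a sparse similarity graph. They state their results for $d=O(\log n)$, and justify this by the Johnson–Lindenstrauss (JL) lemma in their Assumption 2.1.

This paper asks how far such a reduction can go. A density can be dominated by many points at squared distance $\Theta(\log n)$. The direct use of the JL lemma therefore needs relative accuracy $\varepsilon/\log n$, and gives $O(\varepsilon^{-2}\log^3n)$ dimensions. This looks wasteful, since the lemma preserves all distances, whereas each density grows by a factor $1+\varepsilon$ only $O(\varepsilon^{-1}\log n)$ times.

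Our first result is that the direct bound is optimal for $\ln^{-10}n\le\varepsilon\le\varepsilon_0$. We construct an insertion sequence whose densities are not reproduced within $\mathrm e^{\pm\varepsilon}$ by *any* sequence in dimension $o(\varepsilon^{-2}\log^3n)$. Theorem 3.1 gives the formal statement.

Our second result shows how to save a logarithmic factor. For points in a ball of radius $R\ge1$, we project the data onto a random subspace of dimension $O(\varepsilon^{-2}R^4+\log n)$. Every query in the ball then has a surrogate in the subspace whose kernel values, after rescaling, match its own up to relative $\ell_1$ error $\varepsilon$ at all times. The surrogate may depend on the entire sequence. The term $\varepsilon^{-2}R^4$ is necessary once $n\ge\varepsilon^{-2}R^4$; see Theorem 4.1.

Finally, the third logarithm is caused by the insertions. If only the final densities must be preserved, the optimal dimension is $\Theta(\varepsilon^{-1}\log^2n)$; see Theorem 5.1. That theorem also covers large errors, and gives an input on which every embedding into $C\ln n$ dimensions, for a constant $C\ge1$, distorts some density by $n^{\Omega(1/C)}$.

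Hence $d=O(\log n)$ is a real restriction on the input, and no better embedding can remove it. This does not contradict the update times of Laenen et al., whose $n^{o(1)}$ factors absorb a polylogarithmic dimension.

**Related Work.** Larsen and Nelson (2017) prove that the JL lemma is optimal for preserving all pairwise distances, and Alon and Klartag (2017) give a second proof. These results do not apply directly to densities, which are sums and constrain few individual distances. Our Lemma 3.2 combines the counting arguments of these two papers in a form that tolerates errors. The main new work is to recover almost all inner products from densities alone.

Alon and Klartag also prove a bipartite JL lemma, using Gaussian correlation and the low-$M^*$ estimate. Section 4 uses the same family of tools, and their method of bounding a packing by Gaussian measure. Their dimension keeps a factor logarithmic in the number of points, as do terminal embeddings (Narayanan and Nelson, 2019). In Theorem 4.1 this logarithm is only additive.

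For kernel sums, Backurs et al. (2024) and Wagner (2026) use embeddings to answer queries with additive error. Luo, Musco and Widdershoven (2023) use random projections to preserve the mode, and Chen and Phillips (2017) embed the Gaussian kernel distance. Relative error is the setting of Charikar et al. (2020) and of the graph construction of Macgregor and Sun (2023). We know of no earlier superlogarithmic lower bound for arbitrary embeddings that preserve densities up to a constant factor.

## 2 Preliminaries

Section 2.1 defines the embeddings we study, Section 2.2 states the known results we use, and Section 2.3 fixes conventions.

### 2.1 Embeddings

Let $X'=(\mathbf x_1',\dots,\mathbf x_n')$ be any sequence in $\mathbb R^m$. We call $\mathbf x_i'$ the image of $\mathbf x_i$, and write $\mu'$ for densities with respect to $X'$. Equal points may have different images.

**Definition 2.1.** $X'$ is a *dynamic $\varepsilon$-embedding* of $X$ if
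$$\mathrm e^{-\varepsilon}\mu_{\mathbf x_i}(t)\le\mu'_{\mathbf x'_i}(t)\le \mathrm e^{\varepsilon}\mu_{\mathbf x_i}(t)\qquad\text{for all }1\le i\le t\le n.$$
It is a *static $\varepsilon$-embedding* if this holds for $t=n$.

All densities in this definition lie in $[1,n]$, which is the range considered by Laenen et al.

**Definition 2.2.** Let $X$ lie in the ball of radius $R$ about the origin. $X'$ is an *$\varepsilon$-embedding with surrogates* if, for every $\mathbf q$ in this ball, there are $\mathbf q'\in\mathbb R^m$ and $s>0$ such that
$$\sum_{i\le t}\big|s\cdot k(\mathbf q',\mathbf x_i')-k(\mathbf q,\mathbf x_i)\big|\le\varepsilon\,\mu_{\mathbf q}(t)\qquad\text{for all }t\le n.$$

### 2.2 Probabilistic and Geometric Tools

**Lemma 2.3** (Johnson and Lindenstrauss, 1984). For $0<\eta\le1/2$ there is a distribution over linear maps into dimension $O(\eta^{-2}\log n)$ that preserves all squared distances among any fixed $n$ points within a factor $1\pm\eta$, with probability at least $1-1/n$.

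**Lemma 2.4.** Let $\nu=\mathcal N(0,\sigma^2I)$, and let $K,K'$ be closed convex sets symmetric about the origin. Then:

1. $\nu(K\cap K')\ge\nu(K)\,\nu(K')$ (Royen, 2014);
2. $\nu(\mathbf q+K)\ge \mathrm e^{-\|\mathbf q\|^2/(2\sigma^2)}\nu(K)$ (see Alon and Klartag, 2017, Section 6.1).

**Lemma 2.5** (Gordon, 1988, with Gaussian concentration). Let $T$ be a nonempty closed set of unit vectors in $\mathbb R^d$. Let $F(\mathbf g)=\max_{\mathbf v\in T}\langle\mathbf g,\mathbf v\rangle$ for a standard Gaussian vector $\mathbf g$, and let $\omega=\mathbb E F$. Then $\mathbb P[F\le\omega-s]\le \mathrm e^{-s^2/2}$ for $s\ge0$. If $E$ is a uniformly random subspace of dimension $m<d$ and $\omega\le\sqrt{m-1}$, then
$$\mathbb P[E^\perp\cap T\ne\emptyset]\le\exp\big(-(\sqrt{m-1}-\omega)^2/2\big).$$

We also use three standard estimates.

- A ball of radius $r$ in an $m$-dimensional normed space is covered by $(1+2r/r')^m$ balls of radius $r'$.
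- A Hamming ball of radius $D/4$ contains at most an $\mathrm e^{-D/8}$ fraction of $\{\pm1\}^D$.
- A sum of $\ell$ independent random signs is at least $s\sqrt\ell$ with probability at least $\mathrm e^{-Cs^2}$ whenever $1\le s\le c\sqrt\ell$, where $c,C>0$ are absolute constants.

### 2.3 Conventions

The bandwidth is $1$, which loses nothing because points can be rescaled. All hidden constants are absolute, and $\varepsilon_0>0$ is a sufficiently small absolute constant. In Sections 3 and 5, $n$ is sufficiently large. We write $a=b\pm c$ for $|a-b|\le c$.

## 3 Dynamic Embeddings

In this section we determine the dimension needed to preserve densities throughout a sequence of insertions.

**Theorem 3.1 (Main Result 1).** Let $\ln^{-10}n\le\varepsilon\le\varepsilon_0$. The following statements hold for the Gaussian kernel.

1. *Upper Bound:* every sequence of $n$ points has a dynamic $\varepsilon$-embedding of dimension $O(\varepsilon^{-2}\log^3n)$. A random linear map chosen independently of the sequence gives one with high probability.
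2. *Lower Bound:* there is a sequence of $n$ distinct points in a ball of radius $\sqrt{\ln n}$ for which every dynamic $\varepsilon$-embedding has dimension $\Omega(\varepsilon^{-2}\log^3n)$.

The upper bound is a routine consequence of Lemma 2.3, and our contribution is the lower bound. It assumes nothing about how the embedding is computed, and it uses only the degrees of the similarity graph. It therefore applies to every embedding that preserves the cuts or the Laplacian quadratic form within $\mathrm e^{\pm\varepsilon}$ at all times.

### 3.1 Construction of the Sequence

We start from vectors that are hard to embed even if some pairs may be ignored.

**Lemma 3.2.** There is an absolute constant $\kappa\in(0,1/2)$ with the following property. Let $N$ be a large perfect square, and let $\ln^{-12}N\le\zeta\le10^{-3}$. Then there are unit vectors $\mathbf u_1,\dots,\mathbf u_N$ such that:

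1. $|\langle\mathbf u_i,\mathbf u_j\rangle|\le\zeta$ for all $i\ne j$;
2. if $\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^m$ have norm at most $2$, and $\langle\mathbf b_i,\mathbf b_j\rangle=\langle\mathbf u_i,\mathbf u_j\rangle\pm\kappa\zeta$ for all but $N^{1.1}$ pairs $i<j$, then $m=\Omega(\zeta^{-2}\ln N)$.

Let $N$ be the largest perfect square with $2N^{250}\le n$, and let $\Gamma\ge1$ be an absolute constant to be chosen later. Set
$$R^2\triangleq100\ln N,\qquad\gamma\triangleq\Gamma\varepsilon,\qquad\zeta\triangleq\gamma/R^2.$$
For large $n$, Lemma 3.2 applies with this $\zeta$. Let $\mathbf v_i\triangleq R\mathbf u_i$ and $\mathbf v_0\triangleq\mathbf 0$. A *block* is a run of consecutive copies of one point. The sequence consists of six phases:

1. for each $1\le i<j\le N$, a block $Y_{ij}$ with one copy of $\mathbf y_{ij}\triangleq0.4\mathbf v_i+0.6\mathbf v_j$;
2. for each $1\le i<j\le N$, a block $Z_{ij}$ with $N^{10}$ copies of $\mathbf z_{ij}\triangleq0.3\mathbf v_i+0.7\mathbf v_j$;
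3. for $j=1,\dots,N$ in this order, a block $V_j$ with $N^{120}$ copies of $\mathbf v_j$;
4. for $j=1,\dots,N$, a block $V_j^+$ with $N^{130}$ copies of $\mathbf v_j$;
5. a block $V_0$ with $N^{240}$ copies of $\mathbf v_0$;
6. a block $V_0^+$ with $N^{250}$ copies of $\mathbf v_0$.

We append further copies of $\mathbf v_0$ to reach length $n$. The points will be made distinct at the end of the proof.

### 3.2 Analysis for the Lower Bound

Fix a dynamic $\varepsilon$-embedding into $\mathbb R^m$, and write $B'$ for the multiset of images of a block $B$. We say that

- $Y_{ij}$ *observes* $Z_{ij}$, $V_i$ and $V_j$;
- $Z_{ij}$ observes $V_i$ and $V_j$;
- $V_j$ observes $V_j^+$ and $V_0$, for $j\ge1$;
- $V_0$ observes $V_0^+$.

The block sizes ensure that an observed block, when it arrives, contributes far more to the observer's density than all earlier points together. The embedding must therefore reproduce this contribution.

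**Lemma 3.3.** Suppose that a block $A$ at $\mathbf p$ observes a block $B$ at $\mathbf c$. Then every $\mathbf p'\in A'$ satisfies
$$\mathrm e^{-2\varepsilon}k(\mathbf p,\mathbf c)\le\frac1{|B|}\sum_{\mathbf c'\in B'}k(\mathbf p',\mathbf c')\le \mathrm e^{2\varepsilon}k(\mathbf p,\mathbf c).$$
Moreover, for $0\le j\le N$, the diameter of $V_j'$ is at most $\rho\triangleq6\sqrt\varepsilon$.

If every block had a single image, the two probes $\mathbf y_{ij}$ and $\mathbf z_{ij}$ would now determine the distance between the images of $\mathbf v_i$ and $\mathbf v_j$. However, a block can be mapped to a cloud of diameter $\rho$. This can shift squared distances by about $\rho R$, far more than the error $O(\varepsilon)$ we can afford.

To measure this effect, choose any $\mathbf a_j\in V_j'$ for each $0\le j\le N$, and translate so that $\mathbf a_0=\mathbf 0$. Let $\mathbf w_j$ be uniformly distributed in $V_j'-\mathbf a_j$, and define
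$$\Lambda_j(i)\triangleq\ln\mathbb E\exp\big(2|\langle\mathbf a_i,\mathbf w_j\rangle|\big).$$

**Lemma 3.4.** We have $\|\mathbf a_i\|\le2R$ for all $i$. For $1\le i<j\le N$,
$$|\langle\mathbf a_i,\mathbf a_j\rangle-\langle\mathbf v_i,\mathbf v_j\rangle|=O\big(\varepsilon+\Lambda_0(i)+\Lambda_0(j)+\Lambda_i(j)+\Lambda_j(i)\big),$$
where the constant does not depend on $\Gamma$.

This estimate improves itself. If the $\mathbf a_i$ are nearly orthogonal, each cloud correlates with few of them, so most $\Lambda_j(i)$ are small. Lemma 3.4 then shows that the $\mathbf a_i$ are even closer to orthogonal. After $O(\log\log N)$ rounds we obtain the following.

**Lemma 3.5.** There is a constant $C_0$, independent of $\Gamma$, such that $\langle\mathbf a_i,\mathbf a_j\rangle=\langle\mathbf v_i,\mathbf v_j\rangle\pm C_0\sqrt{\varepsilon\gamma}$ for all but $N^{1.1}$ pairs $1\le i<j\le N$.

For large $\Gamma$ this error is at most $\kappa\gamma$, and Lemma 3.2 gives the lower bound. Appendix A proves these lemmas and Theorem 3.1.

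## 4 Embeddings with Surrogate Queries

The preceding argument uses each point both as a query and as a data point, and it uses the absolute size of the densities. In this section a query receives a separate image and a scaling factor.

**Theorem 4.1 (Main Result 2).** Let $R\ge1$ and $0<\varepsilon\le\varepsilon_0$. The following statements hold for the Gaussian kernel and sequences of $n$ points in the ball of radius $R$.

1. *Upper Bound:* every sequence has an $\varepsilon$-embedding with surrogates of dimension $O(\varepsilon^{-2}R^4+\log n)$. With probability at least $9/10$, one is given by $\mathbf x\mapsto(P_E\mathbf x,\|\mathbf x-P_E\mathbf x\|)$, where $P_E$ is the orthogonal projection onto a random subspace $E$ independent of the sequence.
2. *Lower Bound:* if $n\ge\varepsilon^{-2}R^4$, some sequence requires dimension $\Omega(\varepsilon^{-2}R^4)$.

For $R=\sqrt{\ln n}$ and $\varepsilon\ge\ln^{-10}n$, the optimal dimension is thus $\Theta(\varepsilon^{-2}\log^2n)$. The upper bound applies in particular to the hard sequence of Theorem 3.1. It also preserves, up to total variation distance $\varepsilon$, the distribution of a neighbour sampled by edge weight, which is the basic primitive of the similarity graph algorithms cited above. The map on data points is oblivious, but the surrogates are chosen offline.

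### 4.1 Analysis for the Upper Bound

Fix $\mathbf q$ in the ball. The density $\mu_{\mathbf q}(t)$ increases with $t$ and stays in $[\mathrm e^{-4R^2},n]$. For each interval $[2^a,2^{a+1})$ that it visits, call the last time spent there a *checkpoint*. There are at most $J\triangleq\log_2(n\mathrm e^{4R^2})+2$ checkpoints. Laenen et al. use the same doubling structure to bound how often an estimate is updated. Define
$$K_{\mathbf q}\triangleq\Big\{\mathbf w:\ \sum_{i\le t}k(\mathbf q,\mathbf x_i)\big(\mathrm e^{2|\langle\mathbf w,\mathbf x_i\rangle|}-1\big)\le\varepsilon\mu_{\mathbf q}(t)\ \text{ at every checkpoint }t\Big\}.$$
This set is closed, convex and symmetric. Let $\sigma\triangleq\varepsilon/(8R)$, $\nu\triangleq\mathcal N(0,\sigma^2I)$ and $M\triangleq32\varepsilon^{-2}R^4+J$.

**Lemma 4.2.** We have $\nu(K_{\mathbf q})\ge2^{-J}$. For every $\mathbf p\in\mathbf q+K_{\mathbf q}$ there is $s>0$ such that
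$$\sum_{i\le t}|s\cdot k(\mathbf p,\mathbf x_i)-k(\mathbf q,\mathbf x_i)|\le2\varepsilon\mu_{\mathbf q}(t)\qquad\text{for all }t\le n.$$

**Lemma 4.3.** A uniformly random subspace of dimension $\min\{d,\lceil36M\rceil+1\}$ meets $\mathbf q+K_{\mathbf q}$ with probability at least $1-\mathrm e^{-4M}$.

At most $\mathrm e^M$ of the sets $\mathbf q+K_{\mathbf q}$ can be pairwise disjoint, so a union bound over $\mathrm e^M$ queries handles the whole ball. Appendix B gives the details and the lower bound.

## 5 Static Embeddings

In this section we require accuracy only after the last insertion. Here $\varepsilon$ may exceed $1$.

**Theorem 5.1.** Let $\ln^{-10}n\le\varepsilon\le(\ln n)/400$. For the Gaussian kernel, every sequence of $n$ points has a static $\varepsilon$-embedding of dimension $O(\varepsilon^{-1}\log^2n)$, and some sequence of $n$ distinct points requires dimension $\Omega(\varepsilon^{-1}\log^2n)$.

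For small $\varepsilon$, insertions therefore increase the optimal dimension by a factor $\Theta(\varepsilon^{-1}\log n)$. Taking $\varepsilon$ to be a small multiple of $(\ln n)/C$ gives the distortion $n^{\Omega(1/C)}$ in dimension $C\ln n$ stated in the introduction.

The upper bound keeps only the degrees and discards the rest of the geometry. It realises edge weights of product form, as in the model of Chung and Lu (2002). The lower bound uses a star with orthogonal leaves and the following inequality, which says that points far from a common centre must interact with each other in low dimension.

**Lemma 5.2.** Let $0\le b\le m$, and let $\mathbf p_1,\dots,\mathbf p_r\in\mathbb R^m$ satisfy $\|\mathbf p_i\|^2\ge b$. Then
$$\sum_{i,j}k(\mathbf p_i,\mathbf p_j)\ge \mathrm e^{b^2/(3m)}\Big(\sum_ik(\mathbf 0,\mathbf p_i)\Big)^2.$$

Appendix C contains the proofs.

## 6 Conclusion

For small relative error, the direct application of the JL lemma is the best possible dimension reduction for Gaussian densities under insertions. A logarithmic factor can be saved by dropping the intermediate times or, in a ball of radius $\sqrt{\ln n}$, by allowing surrogate queries.

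Our lower bounds concern densities and kernel values, and do not cover embeddings that only preserve a cluster structure. We also leave open the optimal dimension for preserving the Laplacian quadratic form at a single time.

## References

- N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017. arXiv:1610.00239.
- A. Backurs, Z. Lin, S. Mahabadi, S. Silwal and J. Tarnawski. Efficiently computing similarities to private datasets. arXiv:2403.08917, 2024.
- M. Charikar, M. Kapralov, N. Nouri and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS, 2020.
- D. Chen and J. M. Phillips. Relative error embeddings for the Gaussian kernel distance. ALT, 2017. arXiv:1602.05350.
- F. Chung and L. Lu. Connected components in random graphs with given expected degree sequences. Annals of Combinatorics, 2002.
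- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 26, 1984.
- S. Laenen, P. Macgregor and H. Sun. Dynamic similarity graph construction with kernel density estimation. ICML, 2025. arXiv:2507.01696.
- K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. FOCS, 2017. arXiv:1609.02094.
- X. Luo, C. Musco and C. Widdershoven. Dimensionality reduction for general KDE mode finding. ICML, 2023. arXiv:2305.18755.
- P. Macgregor and H. Sun. Fast approximation of similarity graphs with kernel density estimation. NeurIPS, 2023. arXiv:2310.13870.
- S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. STOC, 2019.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. Far East Journal of Theoretical Statistics, 2014.
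- T. Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.

## A Omitted Detail from Section 3

Section A.1 constructs the hard vectors, Section A.2 recovers their inner products from the densities, and Section A.3 proves Theorem 3.1.

### A.1 The Hard Vectors

*Proof of Lemma 3.2.* Let $D\triangleq\lceil6\zeta^{-2}\ln N\rceil$, which is polylogarithmic in $N$. Draw the $\mathbf u_i$ independently and uniformly from $H\triangleq\{\pm1/\sqrt D\}^D$. By Hoeffding's inequality each pair violates the first statement with probability at most $2N^{-3}$. Hence the first statement holds with probability $1-o(1)$.

*Separation.* Split $[N]$ into $\sqrt N$ fixed groups of size $\sqrt N$. For a group $A$ and $\mathbf h\in H$, let $\phi_A(\mathbf h)\triangleq(\langle\mathbf u_i,\mathbf h\rangle)_{i\in A}$. Call $A$ *separating* if $\|\phi_A(\mathbf h)-\phi_A(\mathbf h')\|_\infty>5\kappa\zeta$ whenever $\mathbf h,\mathbf h'\in H$ differ in at least $D/4$ coordinates.

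If they differ in $\ell\ge D/4$ coordinates, then $\langle\mathbf u_i,\mathbf h-\mathbf h'\rangle$ is $2/D$ times a sum of $\ell$ random signs. Since $\zeta^2D\le7\ln N$, it exceeds $5\kappa\zeta$ once that sum reaches $14\kappa\sqrt{\ell\ln N}$. For a small enough constant $\kappa$, this has probability at least $N^{-0.1}$. Thus some group fails to be separating with probability at most $\sqrt N\,4^D\exp(-N^{0.4})=o(1)$.

*Counting.* Let $m\triangleq\lfloor D/(16\ln(1+8/\kappa))\rfloor$. It suffices to rule out this dimension, since smaller dimensions embed in it. Fix a $(\kappa\zeta/2)$-net of the ball of radius $2$ in $\mathbb R^m$, of size at most $(1+8/(\kappa\zeta))^m$. For a group $A$ and net points $(\hat{\mathbf b}_i)_{i\in A}$, consider the subspace
$$W\triangleq\{(\langle\hat{\mathbf b}_i,\mathbf b\rangle)_{i\in A}:\mathbf b\in\mathbb R^m\}.$$
Let $H_W$ be the set of $\mathbf h\in H$ such that $\|\phi_A(\mathbf h)\|_\infty\le\zeta$ and $\phi_A(\mathbf h)$ is within $\ell_\infty$-distance $2\kappa\zeta$ of $W$.

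Cover the $\ell_\infty$-ball of radius $2\zeta$ in $W$ by $(1+8/\kappa)^m$ balls of radius $\kappa\zeta/2$. Assign each $\mathbf h\in H_W$ to a ball containing a point of $W$ nearest to $\phi_A(\mathbf h)$. If $\mathbf h$ and $\mathbf h'$ are assigned to the same ball, then $\|\phi_A(\mathbf h)-\phi_A(\mathbf h')\|_\infty\le5\kappa\zeta$. For a separating $A$ they differ in fewer than $D/4$ coordinates, and so
$$|H_W|/|H|\le(1+8/\kappa)^m\mathrm e^{-D/8}\le \mathrm e^{-D/16}.$$

Condition on $(\mathbf u_i)_{i\in A}$, with $A$ separating. The probability that at least $N/2$ of the other $\mathbf u_j$ lie in $H_W$ is at most $2^N\mathrm e^{-DN/32}\le \mathrm e^{-N}$. There are $\mathrm e^{o(N)}$ choices of $A$ and the net points. We can therefore fix the $\mathbf u_i$ so that the first statement holds, all groups are separating, and none of these events occurs.

*Conclusion.* Suppose that $\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^m$ are as in the second statement. Some group $A$ meets at most $2N^{0.6}$ of the inaccurate pairs. Hence at least $N/2$ indices $j\notin A$ form an accurate pair with every $i\in A$. Rounding $\mathbf b_i$ to the net, for $i\in A$, changes $\langle\mathbf b_i,\mathbf b_j\rangle$ by at most $\kappa\zeta$. So $\mathbf u_j\in H_W$ for all these $j$, a contradiction. ∎

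### A.2 From Densities to Inner Products

*Proof of Lemma 3.3.* First suppose that the $\mathbf u_i$ are exactly orthonormal. In units of $R^2$, the squared distances are as follows, where $l\in[N]\setminus\{i,j\}$:

- from $\mathbf y_{ij}$ to $\mathbf z_{ij},\mathbf v_i,\mathbf v_j,\mathbf v_l$ they are $0.02,\ 0.72,\ 0.32,\ 1.52$;
- from $\mathbf z_{ij}$ to $\mathbf v_i,\mathbf v_j,\mathbf v_l$ they are $0.98,\ 0.18,\ 1.58$;
- from $\mathbf v_j$ to $\mathbf v_0,\mathbf v_i$ they are $1,\ 2$;
- between probes of different pairs they are at least $0.18$.

Squared distance $\alpha R^2$ gives kernel value $N^{-100\alpha}$, and the first two phases contain at most $N^{12}$ points. Hence the observed block contributes $N^a$ to the observer's density, and the density just before that block is $O(N^b)$, with the following values.

| Observer | $Y_{ij}$ | $Y_{ij}$ | $Y_{ij}$ | $Z_{ij}$ | $Z_{ij}$ | $V_j$ | $V_j$ | $V_0$ |
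|---|---|---|---|---|---|---|---|---|
| Observed | $Z_{ij}$ | $V_i$ | $V_j$ | $V_i$ | $V_j$ | $V_j^+$ | $V_0$ | $V_0^+$ |
| $a$ | 8 | 48 | 88 | 22 | 102 | 130 | 140 | 250 |
| $b$ | 2 | 12 | 48 | 12 | 22 | 120 | 130 | 240 |

Every difference of two points has the form $\sum_lc_l\mathbf v_l$ with $\sum_l|c_l|\le2$. For the actual $\mathbf u_i$, each squared distance therefore changes by at most $4\zeta R^2\le0.4\ln N$. In every case, the density before the block is at most $S/N$, where $S=|B|\,k(\mathbf p,\mathbf c)$ is the contribution of the block.

The contribution $S'$ of $B'$ to $\mathbf p'$ is the difference between the embedded densities just after and just before the block. Thus
$$\mathrm e^{-\varepsilon}S-\mathrm e^\varepsilon S/N\le S'\le \mathrm e^\varepsilon(1+1/N)S.$$
Since $1/N=o(\varepsilon)$, the first claim follows.

Now take $\mathbf p',\mathbf p''\in V_j'$. As $V_j$ observes $V_j^+$ at the same location, the average of $(1-k(\mathbf p',\mathbf c'))+(1-k(\mathbf p'',\mathbf c'))$ over the images $\mathbf c'$ of $V_j^+$ is at most $4\varepsilon$. For some $\mathbf c'$, both kernel values are therefore at least $1-4\varepsilon\ge \mathrm e^{-8\varepsilon}$. Hence $\|\mathbf p'-\mathbf p''\|\le2\sqrt{8\varepsilon}\le\rho$. ∎

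*Proof of Lemma 3.4.* Let $\mathbf p'$ be an image of a point $\mathbf p$ whose block observes $V_j$. Expanding $\|\mathbf p'-\mathbf a_j-\mathbf w_j\|^2$ in Lemma 3.3, and using $\|\mathbf w_j\|^2\le36\varepsilon$, gives
$$\|\mathbf p'-\mathbf a_j\|^2=\|\mathbf p-\mathbf v_j\|^2+\ln\mathbb E\,\mathrm e^{2\langle\mathbf p'-\mathbf a_j,\mathbf w_j\rangle}\pm O(\varepsilon).\tag{A.1}$$
We will also use that $|\ln\mathbb E\,\mathrm e^U|\le\ln\mathbb E\,\mathrm e^{|U|}$ for any bounded random variable $U$, by Jensen's inequality.

*Norms.* Apply (A.1) with $j=0$ and $\mathbf p'\in V_i'$. Since $|\langle\mathbf p'-\mathbf a_i,\mathbf w_0\rangle|\le\rho^2$,
$$\|\mathbf p'\|^2=R^2+\ln\mathbb E\,\mathrm e^{2\langle\mathbf a_i,\mathbf w_0\rangle}\pm O(\varepsilon)\qquad\text{for every }\mathbf p'\in V_i'.$$
Take $\mathbf p'=\mathbf a_i$, and then compare with $\mathbf p'=\mathbf a_i+\mathbf w_i$. For every value of $\mathbf w_i$ we get
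$$\|\mathbf a_i\|^2=R^2\pm\big(\Lambda_0(i)+O(\varepsilon)\big),\qquad|\langle\mathbf a_i,\mathbf w_i\rangle|=O(\varepsilon).\tag{A.2}$$
Because $\Lambda_0(i)\le2\rho\|\mathbf a_i\|$, this implies $\|\mathbf a_i\|\le2R$.

*Distances cannot grow much.* Fix $i<j$, and set
$$\Lambda\triangleq\varepsilon+\Lambda_i(j)+\Lambda_j(i),\qquad\ell\triangleq\|\mathbf v_i-\mathbf v_j\|,\qquad\delta\triangleq\|\mathbf a_i-\mathbf a_j\|^2-\ell^2.$$
Let $\mathbf p=(1-s)\mathbf v_i+s\mathbf v_j$ with $s\in\{0.6,0.7\}$ be one of the two probes. Write any image of it as $\mathbf p'=(1-s)\mathbf a_i+s\mathbf a_j+\mathbf r$. By (A.2),
$$|\langle\mathbf p'-\mathbf a_j,\mathbf w_j\rangle|\le|\langle\mathbf a_i,\mathbf w_j\rangle|+O(\varepsilon)+\rho\|\mathbf r\|,$$
and the same holds with $i$ and $j$ exchanged. So (A.1) gives
$$\|\mathbf p'-\mathbf a_l\|^2=\|\mathbf p-\mathbf v_l\|^2\pm\big(O(\Lambda)+2\rho\|\mathbf r\|\big)\qquad\text{for }l\in\{i,j\}.\tag{A.3}$$
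We also have the identity
$$(1-s)\|\mathbf p'-\mathbf a_i\|^2+s\|\mathbf p'-\mathbf a_j\|^2=s(1-s)\|\mathbf a_i-\mathbf a_j\|^2+\|\mathbf r\|^2.$$
Subtract the same identity for $\mathbf p,\mathbf v_i,\mathbf v_j$, and use (A.3) with $2\rho\|\mathbf r\|\le\|\mathbf r\|^2/2+2\rho^2$. This gives $s(1-s)\delta+\|\mathbf r\|^2/2\le O(\Lambda)$. Consequently $\delta\le O(\Lambda)$ and $\|\mathbf r\|^2=O(\Lambda+|\delta|)$. The error in (A.3) is therefore $O(\xi)$, where $\xi\triangleq\Lambda+\sqrt{\Lambda|\delta|}$.

*Distances cannot shrink much.* Let $\mathbf y'$ be the image of $\mathbf y_{ij}$. Since $Y_{ij}$ observes $Z_{ij}$, some $\mathbf z'\in Z_{ij}'$ satisfies $\|\mathbf z'-\mathbf y'\|^2\le0.01\ell^2+2\varepsilon$. By (A.3),
$$\begin{aligned}2\langle\mathbf z'-\mathbf y',\mathbf a_j-\mathbf a_i\rangle&=\|\mathbf z'-\mathbf a_i\|^2-\|\mathbf z'-\mathbf a_j\|^2-\|\mathbf y'-\mathbf a_i\|^2+\|\mathbf y'-\mathbf a_j\|^2\\&=0.2\ell^2\pm O(\xi).\end{aligned}$$
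Hence
$$0\le\|\mathbf z'-\mathbf y'-0.1(\mathbf a_j-\mathbf a_i)\|^2\le0.01\ell^2-0.02\ell^2+0.01(\ell^2+\delta)+O(\xi).$$
Thus $-\delta\le O(\Lambda+\sqrt{\Lambda|\delta|})$. Together with $\delta\le O(\Lambda)$, this gives $|\delta|=O(\Lambda)$.

The lemma now follows from (A.2) and $2\langle\mathbf a_i,\mathbf a_j\rangle=\|\mathbf a_i\|^2+\|\mathbf a_j\|^2-\|\mathbf a_i-\mathbf a_j\|^2$. ∎

*Proof of Lemma 3.5.* For $T\ge1$, say that the family $(\mathbf a_i)_{i\in[N]}$ is *$(T,\sigma)$-spread* if, for every unit vector $\mathbf e$, at most $T$ indices satisfy $|\langle\mathbf a_i,\mathbf e\rangle|>\sigma$. By Lemma 3.4 the family is $(1,2R)$-spread. Suppose that it is $(T,\sigma)$-spread.

*Step 1: most inner products are accurate.* Fix $0\le j\le N$. For each value of $\mathbf w_j$, at most $T$ indices $i$ have $|\langle\mathbf a_i,\mathbf w_j\rangle|>\rho\sigma$. Therefore
$$\sum_i\mathbb E\Big[\mathrm e^{2|\langle\mathbf a_i,\mathbf w_j\rangle|}\,\mathbf 1\{|\langle\mathbf a_i,\mathbf w_j\rangle|>\rho\sigma\}\Big]\le T\mathrm e^{4\rho R}.$$
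All but $T_1\triangleq T\mathrm e^{4\rho R}/\varepsilon$ of the summands are at most $\varepsilon$, and for those indices $\Lambda_j(i)\le2\rho\sigma+\varepsilon$.

Call a pair *exceptional* if one of its four $\Lambda$-terms in Lemma 3.4 exceeds this bound. Any $I\subseteq[N]$ contains at most $2T_1|I|$ exceptional pairs: at most $T_1|I|$ are due to $\Lambda_0$, and at most $T_1$ are due to each $\Lambda_j$ with $j\in I$. Every other pair satisfies
$$|\langle\mathbf a_i,\mathbf a_j\rangle-\langle\mathbf v_i,\mathbf v_j\rangle|\le\eta\triangleq C_1(\varepsilon+\sqrt\varepsilon\,\sigma),\tag{A.4}$$
where $C_1$ does not depend on $\Gamma$.

*Step 2: the family is better spread.* Let $\tilde\sigma^2\triangleq2(\gamma+\eta)$. For a unit vector $\mathbf e$, let $I=\{i:\langle\mathbf a_i,\mathbf e\rangle>\tilde\sigma\}$. Since $|\langle\mathbf v_i,\mathbf v_j\rangle|\le\gamma$ for $i\neq j$,
$$2(\gamma+\eta)|I|^2\le\Big\|\sum_{i\in I}\mathbf a_i\Big\|^2\le(\gamma+\eta)|I|^2+4R^2\big(|I|+4T_1|I|\big).$$
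Thus $|I|\le20R^2T_1/\varepsilon$. Applying this to $\pm\mathbf e$ shows that the family is $(\tilde T,\tilde\sigma)$-spread, where
$$\tilde T=40R^2\varepsilon^{-2}\mathrm e^{4\rho R}\,T=\mathrm e^{O(\sqrt{\ln N})}\,T.$$

*Step 3: iteration.* As $\varepsilon\le\gamma$, we have $\tilde\sigma^2\le(2+2C_1)\gamma+2C_1\sqrt\gamma\,\sigma$. So there is $C_2$, depending only on $C_1$, such that $\tilde\sigma\le\sigma/2$ whenever $\sigma\ge C_2\sqrt\gamma$. Starting from $(1,2R)$, after $O(\ln(R/\varepsilon))=O(\ln\ln N)$ rounds we reach $\sigma\le C_2\sqrt\gamma$ with $T=N^{o(1)}$.

Apply Step 1 once more with $I=[N]$. There are $N^{1+o(1)}\le N^{1.1}$ exceptional pairs, and (A.4) bounds the error of all other pairs by $C_1(1+C_2)\sqrt{\varepsilon\gamma}$. ∎

### A.3 Proof of Theorem 3.1

For the upper bound, apply Lemma 2.3 with $\eta=\varepsilon/(8\ln n)$. If two points have squared distance at most $4\ln n$, their kernel value changes by a factor between $\mathrm e^{-\varepsilon/2}$ and $\mathrm e^{\varepsilon/2}$. All other kernel values are at most $n^{-2}$ both before and after the map, and so contribute at most $1/n$ to any density. Since every density is at least $1$ and $1/n=o(\varepsilon)$, the image is a dynamic $\varepsilon$-embedding.

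For the lower bound, choose $\Gamma\triangleq\max\{1,(C_0/\kappa)^2\}$, so that $C_0\sqrt{\varepsilon\gamma}\le\kappa\gamma$. By Lemmas 3.4 and 3.5, the vectors $\mathbf b_i=\mathbf a_i/R$ satisfy the hypothesis in the second statement of Lemma 3.2. Therefore
$$m=\Omega(\zeta^{-2}\ln N)=\Omega(\varepsilon^{-2}\log^3n).$$

To obtain distinct points, carry out the construction with $2\varepsilon$ in place of $\varepsilon$. Then perturb the points so slightly that every kernel value changes by a factor between $\mathrm e^{-\varepsilon}$ and $\mathrm e^{\varepsilon}$. A dynamic $\varepsilon$-embedding of the perturbed sequence is a dynamic $2\varepsilon$-embedding of the original one. Since $R^2\le0.4\ln n$, the perturbed points can be kept in the ball of radius $\sqrt{\ln n}$. ∎

## B Omitted Detail from Section 4

*Proof of Lemma 4.2.* If $g$ is a centred Gaussian variable with standard deviation $\tau\le1/2$, then
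$$\mathbb E[\mathrm e^{|g|}-1]\le\mathbb E[|g|\mathrm e^{|g|}]\le\tau\big(2\mathrm e^{2\tau^2}\big)^{1/2}\le2\tau.$$
For $\mathbf w\sim\nu$, the variable $2\langle\mathbf w,\mathbf x_i\rangle$ has standard deviation at most $\varepsilon/4$. By Markov's inequality, the constraint at each checkpoint holds with probability at least $1/2$. Each constraint defines a closed symmetric convex set, so Lemma 2.4 gives $\nu(K_{\mathbf q})\ge2^{-J}$.

Let $\mathbf p=\mathbf q+\mathbf w$ with $\mathbf w\in K_{\mathbf q}$, and let $s=\exp(\|\mathbf p\|^2-\|\mathbf q\|^2)$. Then $s\cdot k(\mathbf p,\mathbf x)=k(\mathbf q,\mathbf x)\,\mathrm e^{2\langle\mathbf w,\mathbf x\rangle}$. Every time $t$ has a checkpoint $t^*\ge t$ with $\mu_{\mathbf q}(t^*)\le2\mu_{\mathbf q}(t)$. Since $|\mathrm e^u-1|\le \mathrm e^{|u|}-1$, the error up to time $t$ is at most $\varepsilon\mu_{\mathbf q}(t^*)\le2\varepsilon\mu_{\mathbf q}(t)$. ∎

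*Proof of Lemma 4.3.* Let $E$ be the subspace. We may assume that its dimension is less than $d$. Let $T$ be the set of unit vectors $\mathbf v$ such that $\langle\mathbf v,\mathbf w\rangle\le R$ for all $\mathbf w\in K_{\mathbf q}$.

Suppose that $E$ misses $\mathbf q+K_{\mathbf q}$. Separating these two convex sets gives a unit vector $\mathbf v\in E^\perp$ with $\langle\mathbf v,\mathbf q+\mathbf w\rangle\ge0$ for all $\mathbf w\in K_{\mathbf q}$. Since $K_{\mathbf q}$ is symmetric and $\|\mathbf q\|\le R$, we have $\mathbf v\in T$. It therefore suffices to bound $\mathbb P[E^\perp\cap T\ne\emptyset]$, and we may assume that $T\neq\emptyset$.

In the notation of Lemma 2.5, $F(\mathbf g)\le R/\sigma$ whenever $\sigma\mathbf g\in K_{\mathbf q}$. This event has probability at least $\mathrm e^{-J}$. The concentration bound and $R^2/(2\sigma^2)=32\varepsilon^{-2}R^4$ then give
$$\omega\le R/\sigma+\sqrt{2J}\le2\sqrt{2M}\le3\sqrt M.$$
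Hence $\mathbb P[E^\perp\cap T\ne\emptyset]\le\exp(-(6\sqrt M-3\sqrt M)^2/2)\le \mathrm e^{-4M}$. ∎

*Proof of Theorem 4.1.* We begin with the upper bound. By Lemmas 2.4 and 4.2, $\nu(\mathbf q+K_{\mathbf q})\ge \mathrm e^{-M}$ for every $\mathbf q$ in the ball. Choose a maximal set $Q$ of points in the ball for which the sets $\mathbf q+K_{\mathbf q}$ are pairwise disjoint. Then $|Q|\le \mathrm e^M$. By Lemma 4.3, the random subspace $E$ meets all these sets with probability at least $1-\mathrm e^{-3M}\ge9/10$.

Take any $\mathbf q$ in the ball. By maximality there are $\mathbf q^*\in Q$ and $\mathbf p\in(\mathbf q+K_{\mathbf q})\cap(\mathbf q^*+K_{\mathbf q^*})$. Choose $\mathbf e\in E\cap(\mathbf q^*+K_{\mathbf q^*})$.

Write $\|f\|_t\triangleq\sum_{i\le t}|f(i)|$, and let $f(i)=k(\mathbf q,\mathbf x_i)$. By Lemma 4.2, there are positive multiples $f_{\mathbf p},f_*,f_{\mathbf e}$ of the vectors of kernel values of $\mathbf p,\mathbf q^*,\mathbf e$ such that, for all $t$,
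$$\|f_{\mathbf p}-f\|_t\le2\varepsilon\|f\|_t,\qquad\|f_{\mathbf p}-f_*\|_t\le2\varepsilon\|f_*\|_t,\qquad\|f_{\mathbf e}-f_*\|_t\le2\varepsilon\|f_*\|_t.$$
The first two inequalities imply $\|f_*\|_t\le2\|f\|_t$, and so $\|f_{\mathbf e}-f\|_t\le10\varepsilon\|f\|_t$.

Finally, let $\mathbf q'=(\mathbf e,0)$ and $\mathbf x_i'=(P_E\mathbf x_i,\|\mathbf x_i-P_E\mathbf x_i\|)$ in $E\times\mathbb R$. Then $\|\mathbf q'-\mathbf x_i'\|=\|\mathbf e-\mathbf x_i\|$. Replacing $\varepsilon$ by $\varepsilon/10$ proves the first statement.

For the lower bound, let $D\triangleq\lfloor R^4/(64\varepsilon^2)\rfloor$ and $\beta\triangleq2R^2/\sqrt D$. Then $\beta\ge16\varepsilon$ and $\tanh\beta\ge8\varepsilon$. A *round* consists of the $2D$ points $\pm R\mathbf e_l$, where $\mathbf e_1,\dots,\mathbf e_D$ is the standard basis. Insert $\lfloor n/(2D)\rfloor$ rounds, let $t$ be the time at which they end, and pad the sequence arbitrarily.

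For $\mathbf h\in\{\pm1\}^D$, the query $\mathbf q_{\mathbf h}=R\mathbf h/\sqrt D$ satisfies $k(\mathbf q_{\mathbf h},\pm R\mathbf e_l)=\mathrm e^{-2R^2\pm\beta h_l}$. Every round therefore contributes the same amount $S=2D\mathrm e^{-2R^2}\cosh\beta$ to each of these queries. Averaging the guarantee at time $t$ gives one round on which at least half of the queries have $\ell_1$ error at most $2\varepsilon S$.

For $\mathbf q'\in\mathbb R^m$, set $\chi_l(\mathbf q')=1$ if $\mathbf q'$ is strictly closer to the image of $R\mathbf e_l$ in this round than to the image of $-R\mathbf e_l$. Otherwise set $\chi_l(\mathbf q')=-1$. If the surrogate of $\mathbf q_{\mathbf h}$ has $\chi_l\ne h_l$, then these two points contribute error at least $S\tanh(\beta)/D$. So at least half of the vectors $\mathbf h$ are within Hamming distance $D/4$ of some pattern $\chi(\mathbf q')$, and there must be at least $\mathrm e^{D/8}/2$ patterns.

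Each $\chi_l$ is determined by the sign of an affine function of $\mathbf q'$. By the Sauer–Shelah lemma there are at most $\sum_{i\le m+1}\binom Di$ patterns. As $D$ exceeds a large constant when $\varepsilon\le\varepsilon_0$, this gives $m=\Omega(D)$. ∎

The queries in this lower bound have density at least $n\mathrm e^{-2R^2}/2$ at time $t$. For $R^2\le(\ln n)/4$, the bound therefore holds even if accuracy is required only for densities that are at least $1$.

## C Omitted Detail from Section 5

*Proof of Lemma 5.2.* We use the tensor argument behind the classical Welch–Sidelnikov inequality. Let $\alpha_i=\mathrm e^{-\|\mathbf p_i\|^2}$ and $P=\sum_i\alpha_i$. Expanding the exponential gives
$$\sum_{i,j}k(\mathbf p_i,\mathbf p_j)=\sum_{l\ge0}\frac{2^l}{l!}\Big\|\sum_i\alpha_i\mathbf p_i^{\otimes l}\Big\|^2.$$
Let $\boldsymbol\theta$ be uniform on the unit sphere, and let $U_l=\mathbb E\,\boldsymbol\theta^{\otimes2l}$. Then $\|U_l\|^2=c_l$ and $\langle\mathbf p^{\otimes2l},U_l\rangle=c_l\|\mathbf p\|^{2l}$, where
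$$c_l=\mathbb E\,\theta_1^{2l}=\frac{(2l-1)!!}{m(m+2)\cdots(m+2l-2)}.$$
By the Cauchy–Schwarz inequality, $\|\sum_i\alpha_i\mathbf p_i^{\otimes2l}\|^2\ge c_lP^2b^{2l}$. Keeping only the terms of even order at most $2m$, we obtain
$$\sum_{i,j}k(\mathbf p_i,\mathbf p_j)\ge P^2\sum_{l=0}^m\frac1{l!}\Big(\frac{2b^2}{3m}\Big)^l\ge P^2\Big(1+\frac{2b^2}{3m^2}\Big)^m\ge P^2\mathrm e^{b^2/(3m)},$$
where the last step uses $b\le m$. ∎

*Proof of the lower bound in Theorem 5.1.* Let $N=n-1$. Take the origin together with $N$ mutually orthogonal leaves of squared length $(\ln N)/3$. The centre has density $1+N^{2/3}$, and each leaf has density at most $N^{1/3}+2$.

Consider a static $\varepsilon$-embedding into $\mathbb R^m$, translated so that the centre is mapped to the origin. For a set $I$ of leaves, let $P(I)=\sum_{i\in I}\mathrm e^{-\|\mathbf x_i'\|^2}$. For large $n$,
$$\mathrm e^{-2\varepsilon}N^{2/3}\le P([N])\le \mathrm e^{2\varepsilon}N^{2/3},$$
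and each embedded leaf has density at most $\mathrm e^{2\varepsilon}N^{1/3}$.

Let $b=(\ln N)/6$, and let $I$ be the set of leaves with $\|\mathbf x_i'\|^2<b$. Then $|I|\le \mathrm e^{2\varepsilon}N^{5/6}$. Lemma 5.2, with $0$ in place of $b$, gives
$$P(I)^2\le|I|\,\mathrm e^{2\varepsilon}N^{1/3}\le \mathrm e^{4\varepsilon}N^{7/6}.$$
In the stated range of $\varepsilon$, it follows that $P([N]\setminus I)\ge \mathrm e^{-3\varepsilon}N^{2/3}$.

Now apply Lemma 5.2 to the leaves outside $I$, regarded as points in dimension $\bar m=\max\{m,\lceil b\rceil\}$. This gives
$$\mathrm e^{2\varepsilon}N^{4/3}\ge \mathrm e^{b^2/(3\bar m)}\,\mathrm e^{-6\varepsilon}N^{4/3},$$
and so $\bar m\ge b^2/(24\varepsilon)$. Since $\varepsilon\le(\ln n)/400$, this quantity exceeds $\lceil b\rceil$. Hence $m\ge b^2/(24\varepsilon)$. ∎

*Proof of the upper bound in Theorem 5.1.* Let $\delta_i=\mu_{\mathbf x_i}(n)-1$ and $\Delta=\sum_i\delta_i$. We first show that $\delta_i\le\sqrt\Delta+2$. Move $\mathbf x_i$ to the origin, and let $\alpha_j=\mathrm e^{-\|\mathbf x_j\|^2}$. With $j$ and $l$ ranging over indices other than $i$,
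$$\Delta\ge\sum_{j\ne l}\alpha_j\alpha_l\big(1+2\langle\mathbf x_j,\mathbf x_l\rangle\big)\ge\delta_i^2-\sum_j\alpha_j^2\big(1+2\|\mathbf x_j\|^2\big)\ge\delta_i^2-2\delta_i.$$
The last step uses $\mathrm e^{-u}(1+2u)\le2$, and the claim follows.

Next, set
$$s=\min\{\varepsilon,1\}/10,\qquad g_i=\delta_i+s,\qquad G=\sum_ig_i,\qquad p_i=\mathrm e^{-s}g_i/\sqrt G.$$
We have $sn\le G\le n^2$ and $g_i\le\sqrt G+3$, so $n^{-2}\le p_i\le1$ for large $n$. Let $r_i=\sqrt{\ln(1/p_i)}$ and $m=\lceil10^3\varepsilon^{-1}\ln^2n\rceil$. Define $\mathbf x_i'=r_i\boldsymbol\theta_i$, where the $\boldsymbol\theta_i$ are independent and uniform in $\{\pm1/\sqrt m\}^m$. Then
$$k(\mathbf x_i',\mathbf x_j')=p_ip_j\exp\big(2r_ir_j\langle\boldsymbol\theta_i,\boldsymbol\theta_j\rangle\big).$$

For $i\ne j$, let $U_{ij}$ be this exponential factor with the inner product clipped to $[-0.01,0.01]$. Since $m\ge4\cdot10^5\ln n$, Hoeffding's inequality shows that, with probability $1-o(1)$, no inner product is clipped. Given $\boldsymbol\theta_i$, the variables $U_{ij}$ are independent. As $2r_ir_j\le4\ln n$ and the inner products are symmetrically distributed,
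$$0\le U_{ij}\le n^{0.04},\qquad1\le\mathbb E\,U_{ij}\le\exp(8\ln^2n/m)\le \mathrm e^{\varepsilon/10}.$$

Moreover $\sum_jp_ip_j=\mathrm e^{-2s}g_i$, $\ p_i^2\le sg_i$, and $\sum_j(p_ip_j)^2\le g_i^2/\sqrt G$. By Hoeffding's inequality, $\sum_{j\ne i}p_ip_jU_{ij}$ deviates from its mean by more than $sg_i$ with probability at most $2\exp(-2s^2\sqrt G\,n^{-0.08})=o(1/n)$. So with probability $1-o(1)$, every $i$ satisfies
$$(1-4s)\,g_i\le\mu'_{\mathbf x_i'}(n)-1\le(\mathrm e^{\varepsilon/10}+s)\,g_i.$$
Finally, $\mu_{\mathbf x_i}(n)\le1+g_i\le(1+s)\mu_{\mathbf x_i}(n)$. The ratio $\mu'_{\mathbf x_i'}(n)/\mu_{\mathbf x_i}(n)$ therefore lies between $1-4s\ge \mathrm e^{-\varepsilon}$ and $(\mathrm e^{\varepsilon/10}+s)(1+s)\le \mathrm e^\varepsilon$. ∎
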